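\documentclass[a4paper,11pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\he}{\mathrm{he}}
\newcommand{\tF}{\tilde F}
\newcommand{\tG}{\tilde G}
\newcommand{\tH}{\tilde H}
\newcommand{\eq}{\mathrm{eq}}

\begin{document}

\begin{center}
\Large\textbf{Minimax-Optimal Control Group Sizes in Multiple Group Random Coefficient Regression Models with Unknown Distributions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract:} We consider random coefficient regression models with treatment groups and a control group, in which the effects of all treatments on all $N$ individuals are to be predicted. The errors are normal, and the distributions of the intercepts and of the treatment effects are unknown apart from bounds on their supports. All predictors and all sequential allocation rules are admitted. For one treatment, or several treatment groups of equal size, we solve the minimax regret problem for the \textit{A}-criterion with exact asymptotic constants. The optimal number of controls is $(1+o(1))\frac14\sqrt{N/\Gamma^*}\,\log N/\log\log N$, where $\Gamma^*$ is explicit. If the sizes of two or more treatment groups may be chosen freely, the minimax regret and the necessary number of controls have exact order $N^{2/3}$.
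\end{quote}

\section{Introduction}

In random coefficient regression (RCR) models every individual has its own parameters, drawn from a common population. If the individuals are divided into treatment groups and a control group, the prediction of individual treatment effects involves a conflict. A control reveals nothing about its own treatment effects, but without controls the effects on the treated individuals cannot be separated from their intercepts. This paper determines how many controls are needed when the population is unknown.

Optimal designs for prediction were obtained by Gladitz and Pilz (1982) for known population means and by Prus and Schwabe (2016) for unknown means. Our starting point is Prus (2018a), who assigns an effect to every pair of an individual and a treatment, whether or not the treatment is given, and optimizes the group sizes for the best linear unbiased predictor (BLUP) of all these effects. Those designs depend on the variances of the random effects, and minimax-optimal designs are proposed there as the next problem. Minimax designs for the BLUP in single group models were studied in Prus (2018b). For fixed effects, square-root allocation to a control goes back at least to Dunnett (1955).

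If the distribution of the effects is unknown, prediction is an empirical Bayes problem (Robbins, 1956; Jiang and Zhang, 2009). For $n$ observations of bounded effects with \emph{known} normal noise, the minimax excess risk per individual has order $n^{-1}(\log n/\log\log n)^2$. The lower bound is due to Polyanskiy and Wu (2021) and the upper bound to Chen and Wu (2026). These are the closest results to ours, and we use the weighted orthogonal polynomials of the latter paper. They concern models without random intercepts, in which the best predictor is determined by the treated population alone and no controls are needed.

With random intercepts the noise distribution is unknown too. Heckman, Smith and Clements (1997) recover the distribution of the effects in this situation by deconvolution. Deconvolution with an estimated noise distribution was analyzed by Neumann (1997) and Johannes (2009) for non-vanishing characteristic functions. In the presence of normal errors its rates over the usual smoothness classes are logarithmic (Fan, 1991).

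We show that the best predictor can nevertheless be learned at a nearly parametric rate, with no condition on the zeros of the characteristic functions, and we find the sharp constants. This leads to an explicit asymptotically minimax design for equal treatment groups, which no sequential design can improve (Theorem~\ref{t4}). For freely chosen treatment group sizes the square-root order fails and is replaced by $N^{2/3}$ (Theorem~\ref{t5}).

Section~2 introduces the model. Section~3 treats the estimation of the best predictor and of its variance. The optimal designs are derived in Section~4 and discussed in Section~5. The longer proofs are in the Appendix.

\section{Model Specification}

There are $N$ individuals and a fixed number $J\ge2$ of groups. Groups $1,\dots,J-1$ receive treatments and group $J$ is the control group. Individual $i$ is assigned to group $T_i$ and yields
\[
Y_{ik}=\mu_i+\alpha_{T_ii}+\varepsilon_{ik},\qquad k=1,\dots,K,
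\]
where $\alpha_{Ji}=0$. The errors are normal with mean zero and known variance $\sigma^2$. We choose the unit of measurement so that $\sigma^2/K=1$. The individual means are then
\begin{equation}\label{model}
X_i=\mu_i+\alpha_{T_ii}+Z_i,\qquad Z_i\sim\mathcal N(0,1).
\end{equation}
The deviations $Y_{ik}-X_i$ are independent noise with a known distribution and may be regarded as external randomization.

Let $\cP_b$ be the set of all distributions on $[-b,b]$, and fix $B,M>0$. The intercepts $\mu_i$ have distribution $F\in\cP_B$, and the effects $\alpha_{ji}$, $j<J$, have distribution $G_j\in\cP_M$. All intercepts, effects and errors are independent. The parameter $\vartheta=(F,G_1,\dots,G_{J-1})$ is unknown. The aim is to predict $\Psi=(\alpha_{ji})_{j<J,\,i\le N}$.

We identify a compactly supported signed measure $A$ with the entire function $A(t)=\int e^{ta}A(da)$. Thus a product $FG$ is a convolution of measures, and $A'$ is the measure $a\,A(da)$. With $\varphi$ the standard normal density, put
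\[
h_A(y)=\int\varphi(y-a)\,A(da).
\]
The density of $X_i$ is $h_F$ in the control group and $h_{FG_j}$ in group $j$. We write $\ell_n=\log n/\log\log n$. Positive constants $c,C$ may change from line to line and depend only on $B,M,J$ and other explicitly fixed quantities.

\section{Estimation and Prediction}

Consider one treatment with effect distribution $G$. If $F$ and $G$ are known, the best predictor of the effect $\alpha$ on a treated individual with mean $X$, and the variance that it explains, are
\[
\eta(y)=\E(\alpha\mid X=y)=\frac{h_{FG'}(y)}{h_{FG}(y)},\qquad \Gamma(F,G)=\var(\eta(X)).
\]
We estimate them from independent samples of $m$ controls and $n$ treated individuals. For an estimator $\hat\eta$ let
\[
\mathcal E(\hat\eta;F,G)=\E\int(\hat\eta-\eta)^2h_{FG}.
\]

\begin{thm}\label{t1}
Let $n\ge m^{3/2}$. There is an estimator $\hat\eta$ such that, as $m\to\infty$,
\[
\sup_{F,G}\mathcal E(\hat\eta;F,G)\le\Big(\frac12+o(1)\Big)\frac{\ell_m^2}{m}
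\]
and, for every fixed $v>0$,
\[
\sup_{F,G:\ \var(G)\ge v}\mathcal E(\hat\eta;F,G)\le\Big(\frac14+o(1)\Big)\frac{\ell_m^2}{m}.
\]
\end{thm}

The explained variance can be estimated without any logarithmic loss.

\begin{thm}\label{t2}
Let $n=m$. There are estimators $\tilde\eta$ and $\hat\Gamma$ such that, for all $F\in\cP_B$ and $G\in\cP_M$,
\[
\mathcal E(\tilde\eta;F,G)\le Cm^{-0.9},\qquad \E|\hat\Gamma-\Gamma(F,G)|\le Cm^{-1/2}.
\]
\end{thm}

Both theorems are proved in Appendix~\ref{A2}.

\section{Optimal Design}

A design $\xi$ chooses each $T_i$ as a function of the earlier assignments, the earlier observations and an independent randomization. Let $n_1,\dots,n_{J-1}$ and $m$ be the final sizes of the treatment groups and of the control group. A predictor $\hat\Psi=(\hat\alpha_{ji})$ is any function of all data. The \textit{A}-criterion is
\[
\mathrm A_\Psi=\E\sum_{j<J}\sum_{i\le N}(\hat\alpha_{ji}-\alpha_{ji})^2 .
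\]
Write $\eta_j$ and $\Gamma_j$ for the quantities of Section~3 with $G=G_j$. Put $\alpha^*_{ji}=\eta_j(X_i)$ if $T_i=j$ and $\alpha^*_{ji}=\E\alpha_{ji}$ otherwise.

\begin{lem}\label{l1}
For every design and predictor,
\[
\mathrm A_\Psi=N\sum_{j<J}\var(G_j)-\sum_{j<J}\Gamma_j\,\E n_j+L,\qquad L=\E\sum_{j<J}\sum_{i\le N}(\hat\alpha_{ji}-\alpha^*_{ji})^2 .
\]
\end{lem}
\begin{proof}
The assignment $T_i$ is independent of $\mu_i$, $Z_i$ and the effects on individual $i$. Later data depend on these variables only through $X_i$. Hence $\alpha^*_{ji}$ is the conditional mean of $\alpha_{ji}$ given all data, and $\E(\alpha^*_{ji}-\alpha_{ji})^2=\var(G_j)-\Gamma_j\Pr(T_i=j)$. The result follows by orthogonality.
\end{proof}

We measure a design by its regret, the excess of $\mathrm A_\Psi$ over the value available to an experimenter who knows $\vartheta$.

\subsection{Equal treatment group sizes}

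As in Prus (2018a), we first require equal treatment groups, in the sense that $n_1,\dots,n_{J-1}$ differ by at most one. For $J=2$ this is no restriction. Let $\bar\Gamma$ be the average of the $\Gamma_j$. By Lemma~\ref{l1}, the best value for known $\vartheta$ is $N(\sum_j\var(G_j)-\bar\Gamma)+O(1)$. We therefore define the regret and the minimax-criterion by
\begin{equation}\label{req}
\mathrm R_\eq=\mathrm A_\Psi-N\Big(\sum_{j<J}\var(G_j)-\bar\Gamma\Big)=\bar\Gamma\,\E m+L+O(1),\qquad
\Phi_\eq(\xi)=\inf_{\hat\Psi}\sup_\vartheta\mathrm R_\eq .
\end{equation}
The next two lemmas give the largest cost of a control and a lower bound for $L$.

\begin{lem}\label{l2}
The maximum of $\Gamma(F,G)$ is attained at $F=\delta_0$, $G=\frac12(\delta_{-M}+\delta_M)$ and equals
\[
\Gamma^*=M^2\,\E\tanh^2(M^2+MZ),\qquad Z\sim\mathcal N(0,1).
\]
\end{lem}
\begin{proof}
Let $\bar a$ be the mean of $G$. Adding independent noise cannot increase the variance of a conditional mean, so
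\[
\Gamma(F,G)\le\Gamma(\delta_0,G)=\int(h_{G'}-\bar a\,h_G)^2/h_G .
\]
For fixed $\bar a$ this is convex in $G$. Every $G$ is a mixture of distributions with mean $\bar a$ and at most two support points. It thus suffices to consider masses $p$ and $q=1-p$ at two points, which after a translation are $\pm b$ with $0<b\le M$. Let $\varphi_\pm=\varphi(\cdot\mp b)$. Average the integrand below with its reflection and use $(p\varphi_++q\varphi_-)(q\varphi_++p\varphi_-)\ge pq(\varphi_++\varphi_-)^2$. This gives
\[
\Gamma(\delta_0,G)=4b^2p^2q^2\int\frac{(\varphi_+-\varphi_-)^2}{p\varphi_++q\varphi_-}
\le b^2\int\frac{(\varphi_+-\varphi_-)^2}{2(\varphi_++\varphi_-)}=b^2\,\E\tanh^2(b^2+bZ),
\]
with equality for $p=\frac12$. The last expectation is the explained variance of a random sign observed with noise $Z/b$, so it increases with $b$.
\end{proof}

\begin{lem}\label{l3}
Fix $\kappa\in(0,0.01)$ and $b\in\{0,M\}$, and put $\gamma_0=1/8$, $\gamma_M=1/16$. There are prior distributions $\Pi_N$ for $\vartheta$ with the following properties. On their supports $G_1=\dots=G_{J-1}$, and $\Gamma_1\to\Gamma^*$ uniformly if $b=M$. Uniformly over all predictors and all designs with $\bar m=\int\E m\,d\Pi_N\le N^{2/3}$,
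\[
\int L\,d\Pi_N\ge\big((1-8\kappa)^2\gamma_b-o(1)\big)\frac{N\ell_N^2}{\bar m+N^{1/2-\kappa}} .
\]
\end{lem}
The proof is in Appendix~\ref{A3}.

Let $\xi_m$ be the non-sequential design with $m$ controls and equal treatment groups.

\begin{thm}\label{t3}
If $m=N^{1/2+o(1)}$, the minimax-criterion is
\begin{equation}\label{crit}
\Phi_\eq(\xi_m)=(1+o(1))\max\Big\{\frac{N\ell_N^2}{8m},\ \Gamma^*m+\frac{N\ell_N^2}{16m}\Big\}.
\end{equation}
\end{thm}
\begin{proof}
The lower bound follows from \eqref{req} and Lemma~\ref{l3} with $b=0$ and $b=M$, on letting $\kappa\to0$.

For the upper bound, let $T_i=j<J$. Compute the estimator of Theorem~\ref{t1} from the controls and the other members of group $j$, and predict $\alpha_{ji}$ by its value at $X_i$. If $T_i\ne j$, predict $\alpha_{ji}$ by the difference between the means of groups $j$ and $J$. Predictions of the second kind contribute $O(N/m)$ to $L$.

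Fix $v>0$ and note that $\ell_m\sim\ell_N/2$. Up to $o(N\ell_N^2/m)$, the regret \eqref{req} is bounded by an average of $J-1$ terms. The $j$-th term is $\Gamma^*m+N\ell_N^2/(16m)$ if $\var(G_j)\ge v$. Otherwise it is $vm+N\ell_N^2/(8m)$, because $\Gamma_j\le\var(G_j)$. Now let $v\to0$.
\end{proof}

\begin{thm}\label{t4}
Over all designs with equal treatment groups, including sequential designs,
\[
\inf_\xi\Phi_\eq(\xi)=(1+o(1))\,\frac12\sqrt{\Gamma^*N}\,\frac{\log N}{\log\log N}.
\]
The designs $\xi_m$ attain this value if and only if $m/m^*\to1$, where
\begin{equation}\label{mstar}
m^*=\frac14\sqrt{\frac{N}{\Gamma^*}}\,\frac{\log N}{\log\log N}.
\end{equation}
\end{thm}
\begin{proof}
We have $N\ell_N^2/16=\Gamma^*(m^*)^2$. For $m\sim m^*$ both entries of the maximum in \eqref{crit} are therefore asymptotic to $2\Gamma^*m^*$, which is the stated value.

For an arbitrary design use Lemma~\ref{l3} with $b=M$. If $\bar m>N^{2/3}$, then $\Phi_\eq(\xi)\ge cN^{2/3}$. Otherwise, with $\lambda=(\bar m+N^{1/2-\kappa})/m^*=\bar m/m^*+o(1)$,
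\[
\frac{\Phi_\eq(\xi)}{\Gamma^*m^*}\ge(1-o(1))\Big(\lambda+\frac{(1-8\kappa)^2}{\lambda}\Big)-o(1).
\]
Letting $\kappa\to0$ proves the lower bound. For $\xi_m$ we have $\bar m=m$, and the same inequality shows that $m/m^*\to1$ is necessary.
\end{proof}

Note that $m^*$ depends neither on the number of treatments nor on the range of the intercepts. If $m/m^*\to\lambda\in(0,\infty)$, Theorem~\ref{t3} gives the limiting efficiency of $\xi_m$: it is $\lambda$ for $\lambda\le1$ and $2\lambda/(1+\lambda^2)$ for $\lambda\ge1$.

For comparison, suppose that the intercepts and the effects have known variances $u$ and $v$ in our units. Minimizing the \textit{A}-criterion of the BLUP in Prus (2018a, Theorem~7) gives
\begin{equation}\label{blup}
m\sim\sqrt{(J-1)(u+1)(u+v+1)N}\,/\,v .
\end{equation}
For any fixed $u$ and $v$, the minimax efficiency of this design tends to zero at rate $1/\ell_N$, even if it is combined with the best nonlinear predictor.

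\medskip\noindent
\textbf{Example 1.} Let $J=2$ and $M=1$. Then $\Gamma^*\approx0.55$ and $m^*\approx0.337\sqrt N\ell_N$. This is about $140$ for $N=10^4$ and about $1770$ for $N=10^6$. For the distributions in Lemma~\ref{l2} we have $u=0$ and $v=1$, and \eqref{blup} gives $141$ and $1414$. These numbers are leading terms only. They show how slowly the two rules separate.

\subsection{Free treatment group sizes}

If the group sizes are unrestricted, an experimenter who knows $\vartheta$ assigns everybody to a treatment with the largest explained variance $\Gamma_{\max}=\max_j\Gamma_j$. By Lemma~\ref{l1} the regret and the minimax-criterion become
\[
\mathrm R=\Gamma_{\max}\,\E m+\sum_{j<J}(\Gamma_{\max}-\Gamma_j)\,\E n_j+L,\qquad\Phi(\xi)=\inf_{\hat\Psi}\sup_\vartheta\mathrm R .
\]
For $J=2$ this is the problem solved in Theorem~\ref{t4}.

\begin{thm}\label{t5}
Let $J\ge3$. For all large $N$,
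\[
cN^{2/3}\le\inf_\xi\Phi(\xi)\le CN^{2/3}.
\]
The upper bound is attained by a two-stage design with $\lceil N^{2/3}\rceil$ controls. Every design satisfies $\Phi(\xi)\ge cN(1+\sup_\vartheta\E m)^{-1/2}$, so this order of the number of controls is necessary.
\end{thm}
\begin{proof}
Assign $s=\lceil N^{2/3}\rceil$ individuals to each group and compute $\tilde\eta_j$ and $\hat\Gamma_j$ from Theorem~\ref{t2}. Assign all other individuals to a group that maximizes $\hat\Gamma_j$. In the first stage predict all effects by zero. In the second stage use $\tilde\eta_j(X_i)$ if $T_i=j$, and the difference of the first-stage means of groups $j$ and $J$ otherwise. Then
\[
\mathrm R\le Cs+2N\sum_{j<J}\E|\hat\Gamma_j-\Gamma_j|+CNs^{-0.9}\le CN^{2/3}.
\]

For the lower bound we construct two parameters that rank the treatments in opposite order and differ observably only in the control group. Let $P=\frac23\delta_0+\frac13\delta_a$, $h=h_P$ and $g=h_{P'}/h$. Then $g=ap$ for a logistic function $p$, and $g''=a^3p(1-p)(1-2p)$. Hence $a^{-3}\int g''h\to2/27$ as $a\to0$. We can therefore fix first $a\in(0,M/2)$ and then $b\in(0,\min\{B,M/2\})$ such that
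\[
\beta=\int\big(g(y+b)+g(y-b)-2g(y)\big)h(y)\,dy>0 .
\]
For small $\theta>0$ put $A_\pm=(1-\theta)\delta_0+\theta\delta_{\pm b}$. Let $X$ be a sum of independent variables with distributions $A_+,A_-,P$ and $\mathcal N(0,1)$. Its density is $h(y)(1+O(\theta e^{C|y|}))$ and is at least $(1-\theta)^2h(y)$. The conditional means of the first three summands given $X=y$ are thus
\[
f_\pm(y)=\pm\theta b\,\frac{h(y\mp b)}{h(y)}+O(\theta^2e^{C|y|}),\qquad g_\theta(y)=g(y)+O(\theta e^{C|y|}).
\]
Consequently
\begin{equation}\label{gap}
\Gamma(A_-,A_+P)-\Gamma(A_+,A_-P)=\var\big((f_++g_\theta)(X)\big)-\var\big((f_-+g_\theta)(X)\big)=2b\beta\theta+O(\theta^2).
\end{equation}

Let $\check P$ be the reflection of $P$. Define $\vartheta_\pm$ by $F=A_\mp$, $G_1=A_\pm P$ and $G_j=A_\pm\check P$ for $2\le j<J$. Reflecting both arguments leaves $\Gamma$ unchanged. By \eqref{gap}, for $\theta\le\theta_0$ and $2\le j<J$ we have $\Gamma_1-\Gamma_j\ge c\theta$ under $\vartheta_+$ and $\Gamma_j-\Gamma_1\ge c\theta$ under $\vartheta_-$. Hence
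\[
\mathrm R(\vartheta_+)+\mathrm R(\vartheta_-)\ge c\theta\big(\E_+(N-n_1)+\E_-n_1\big)\ge c\theta N(1-\mathrm{TV}),
\]
where $\mathrm{TV}$ is the total variation distance between the two distributions of the data.

Each treatment group has the same density under both parameters. The Kullback--Leibler divergence between the control densities is at most $\int(h_{A_-}-h_{A_+})^2/h_{A_+}\le C\theta^2$. Put $m_0=\sup_{\theta\le\theta_0}\E_+m$. By the chain rule the divergence for the whole experiment is at most $C\theta^2m_0$. If $\theta$ is a small multiple of $(1+m_0)^{-1/2}$, Pinsker's inequality gives $\mathrm{TV}\le\frac12$, and so $\Phi(\xi)\ge cN(1+m_0)^{-1/2}$. Finally $\Gamma_1\ge c$ for $\theta\le\theta_0$, so that $\Phi(\xi)\ge cm_0$. The two inequalities imply both lower bounds.
\end{proof}

For normal random effects, $\Gamma_j=(s_j-s_J)^2/s_j$, where $s_j$ is the variance of $X_i$ in group $j$. This increases with $s_j\ge s_J$, so the treatments can be ranked without controls. The proof shows that for general distributions the ranking depends on the control group. The exponent $2/3$ arises for the same reason in partial monitoring games, where costly actions are needed to compare the good ones (Bart\'ok et al., 2014).

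\section{Discussion and Conclusions}

We have determined the size of the control group for the prediction of individual treatment effects when the distributions of the random coefficients are unknown. With equal treatment groups, the square-root order of the linear theory has to be multiplied by $\log N/\log\log N$, and the fixed design \eqref{mstar} is asymptotically minimax. It has two least favorable situations: almost constant effects, and effects split evenly between the ends of their range. If the experimenter also has to find the most predictable treatment, order $N^{2/3}$ controls are needed.

The results use normal errors with known variance and known bounds on the random coefficients. They also use independence of intercepts and effects, which replaces the uncorrelatedness assumed in the linear theory. The remainder terms in our proofs decrease slowly, and we make no claim about computational efficiency. The exact constant in Theorem~\ref{t5} and analogues for the \textit{D}- and \textit{E}-criteria remain open.

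\appendix
\section{Appendix}

\subsection{Auxiliary results}\label{A1}

Put $S=B+M$, write $t=x+\mathrm is$, and let $D_R=\{t\in\mathbb C:|t|\le R\}$. Integrals over subsets of $\mathbb C$ are with respect to area. Let $\he_r$ be the orthonormal Hermite polynomials for $\varphi$, and let $|f|_q$ be the norm in $L^q(\varphi)$. For a signed measure $A$ we have
\begin{equation}\label{herm}
u_A:=\frac{h_A}{\varphi}=\sum_{r\ge0}\frac{A^{(r)}(0)}{\sqrt{r!}}\,\he_r,\qquad h_{A'}=\varphi\,u_A'=y\,h_A+h_A' .
\end{equation}
For $H\in\cP_S$ and real $y$,
\begin{equation}\label{lip}
e^{-S^2/2}H(y)\le u_H(y)\le H(y),\qquad|(\log H)'(y)|\le S,\qquad H(0)=1 .
\end{equation}
For a function $f$ and a nonnegative measure $G$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
(f*G)^2\le h_{FG}\cdot\Big(\frac{f^2}{h_F}*G\Big),\qquad\text{hence}\qquad\int\frac{(f*G)^2}{h_{FG}}\le\int\frac{f^2}{h_F}\quad\text{for }G\in\cP_M .
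\end{equation}
We also use Gaussian hypercontractivity (Janson, 1997, ch.~5): for $q\ge2$ and polynomials $p$ of degree at most $r$,
\begin{equation}\label{hyp}
|p|_q\le(q-1)^{r/2}|p|_2 .
\end{equation}
For $H\in\cP_S$ define
\[
\|A\|_H^2=\int h_A^2/h_H,\qquad w_H(t)=e^{-|t|^2}/H(2x).
\]
Part (a) of the next lemma is a weighted form of the isometry of Bargmann (1961). Part (c) is the reason why zeros of $F$ do no harm.

\begin{lem}\label{l4}
Let $F\in\cP_B$, $H\in\cP_S$, $R\ge1$, and let $V$ be entire. Then
\begin{itemize}
\item[(a)] $c\|A\|_H^2\le\int_{\mathbb C}|A|^2w_H\le C\|A\|_H^2$;
\item[(b)] $\sup_{D_R}|V|\le e^{4BR}\sup_{D_{2R}}|FV|$;
\item[(c)] $\int_{D_R}|F'V|^2w_H\le CR^2\min\Big\{\int_{D_{R+1}}|FV|^2w_H,\ \big(\int_{D_{R+1}}|FV|^4w_H^2\big)^{1/2}\Big\}$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Since $\int e^{ty}h_A(y)\,dy=A(t)e^{t^2/2}$, Plancherel's theorem gives
\[
\int|A(x+\mathrm is)|^2e^{x^2-s^2}ds=2\pi\int h_A(y)^2e^{2xy}dy .
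\]
Multiply by $e^{-2x^2}/H(2x)$ and integrate over $x$. By \eqref{lip}, $\int e^{2xy-2x^2}H(2x)^{-1}dx$ is comparable to $e^{y^2/2}/H(y)$, and hence to $1/h_H(y)$.

(b) On the circle $|t|=2R$ the function $2BR-\log|F|$ is nonnegative. Its mean is at most $2BR$ because $F(0)=1$. The Poisson kernel for points of $D_R$ is at most $3$, so the Poisson integral of $-\log|F|$ is at most $4BR$. Apply Poisson's inequality to the subharmonic function $\log|V|=\log|FV|-\log|F|$.

(c) We have $F(0)=1$ and $|F|\le e^{4BR}$ on $D_{4R}$. By Jensen's formula, $F$ has at most $CR$ zeros $z$ in $D_{2R}$, counted with multiplicity. By Landau's lemma (Titchmarsh, 1986, \S3.9, Lemma~$\alpha$), the same two facts imply $|F'/F-\sum_z(t-z)^{-1}|\le C$ on $D_R$. With the entire functions $V_z=FV/(t-z)$ we obtain
\begin{equation}\label{land}
|F'V|\le C|FV|+\sum_z|V_z|\qquad\text{on }D_R .
\end{equation}
Fix $t$ and $z$. Apply the sub-mean inequality to
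\[
\zeta\mapsto\big|V_z(\zeta)e^{-\bar t(\zeta-t)}\big|^2e^{-|t|^2}=|V_z(\zeta)|^2e^{-|\zeta|^2+|\zeta-t|^2}
\]
on those circles about $t$ whose radii lie in $[\frac12,1]$ and differ from $|t-z|$ by at least $\frac18$. These radii have measure at least $\frac14$, and $|\zeta-z|\ge\frac18$ on the circles. Using \eqref{lip},
\[
|V_z(t)|^2w_H(t)\le C\int_{|\zeta-t|\le1}\frac{|FV|^2w_H}{1+|\zeta-z|^2},\qquad\text{so}\qquad
\int_{D_R}|V_z|^2w_H\le C\int_{D_{R+1}}\frac{|FV|^2w_H}{1+|\zeta-z|^2}.
\]
The function $(1+|\zeta-z|^2)^{-1}$ is bounded and square integrable, so the last integral is at most $C$ times the minimum in (c). Also $\int_{D_R}|FV|^2w_H$ is at most $CR$ times this minimum. Minkowski's inequality in \eqref{land} completes the proof.
\end{proof}

Next we construct a preliminary estimator. We write $a\preceq b$ if $a\le m^{o(1)}b$ uniformly in the parameters and data under consideration. Given $(\tF,\tG)$, put
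\[
H=FG,\quad\tH=\tF\tG,\quad\Delta_F=F-\tF,\quad\Delta_G=G-\tG,\quad\Delta_H=H-\tH,\quad\|\cdot\|=\|\cdot\|_{\tH}.
\]

\begin{lem}\label{l5}
Let $m\le n\le m^2$ and $\rho=2\sqrt{\log m}$. There are an estimator $(\tF,\tG)$ with countably many values in $\cP_B\times\cP_M$ and an event $\Omega$ with $\Pr(\Omega^c)\le Cm^{-2}$ such that the following hold for large $m$.
\begin{itemize}
\item[(a)] On $\Omega$,
\begin{gather*}
\|\Delta_H\|+\|\Delta_H'\|\preceq n^{-0.49},\qquad\|\Delta_F\Delta_G\|+\|\Delta_F\Delta_G'\|\preceq m^{-0.98},\\
|u_{\Delta_F}|_2+\|FG'-\tF\tG'\|+|\var(G)-\var(\tG)|\preceq m^{-0.49}.
\end{gather*}
\item[(b)] On $\Omega$, $h_F\le Ch_{\tF}$ and $h_H\le Ch_{\tH}$ on $[-2\rho,2\rho]$.
\item[(c)] If $n\ge m^{3/2}$, then $\E\big(1_\Omega\|F'\Delta_G\|^2\big)\le C(\log m)^{3/2}/m$.
\end{itemize}
\end{lem}
\begin{proof}
Let $d=\lceil10\ell_m\rceil$. Call a pair $(\tF,\tG)$ feasible if, for all $r\le d$, the control average of $\he_r(X_i)$ differs from $\tF^{(r)}(0)/\sqrt{r!}$ by less than $m^{-0.49}$, and the treated average differs from $\tH^{(r)}(0)/\sqrt{r!}$ by less than $n^{-0.49}$. Let $\Omega$ be the event that $(F,G)$ is feasible. The averages are unbiased by \eqref{herm}. By \eqref{lip} and \eqref{hyp}, $\E|\he_r(X_i)|^{300}\le C^d\preceq1$. The Marcinkiewicz--Zygmund and Markov inequalities give $\Pr(\Omega^c)\preceq m^{-3}$.

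Let $\hat F(t)$ be the control average of $e^{tX_i-t^2/2}$. Put $R=\rho/8$ and
\[
Q(\tF)=\int_{D_{R+1}}|\hat F-\tF|^4w_{\tF}^2 .
\]
In the weak topology the feasible set is open and $Q$ is continuous. From a fixed dense sequence of pairs choose the first feasible one for which $Q$ is within $m^{-2}$ of its infimum over the feasible set. If that set is empty, choose the first pair.

(a) For $|t|\le4\rho$,
\[
\sum_{r\le d}\frac{|t|^r}{\sqrt{r!}}\le(d+1)\Big(\frac{16e\rho^2}{d}\Big)^{d/2}\preceq1,\qquad\sum_{r>d}\frac{(S|t|)^r}{r!}\preceq m^{-5}.
\]
Hence, on $\Omega$, $|\Delta_F|\preceq m^{-0.49}$ and $|\Delta_H|\preceq n^{-0.49}$ on $D_{4\rho}$. Since $e^{C\rho}\preceq1$ and
\begin{equation}\label{prod}
F\Delta_G=\Delta_H-\Delta_F\tG,
\end{equation}
Lemma~\ref{l4}(b) gives $|\Delta_G|\preceq m^{-0.49}$ on $D_{2\rho}$. By Cauchy's estimate, the first two derivatives of these three functions satisfy the same bounds on $D_\rho$. In particular the variances are close.

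Suppose that $A$ is supported on $[-S,S]$, has total variation at most $C$, and satisfies $|A|\preceq\epsilon$ on $D_\rho$ with $\epsilon\ge1/m$. For any $H_1\in\cP_S$ we have $w_{H_1}\le e^{-|t|^2+2S|t|}$, so $\int_{|t|>\rho}|A|^2w_{H_1}\preceq m^{-4}$. Therefore
\begin{equation}\label{tail}
\|A\|_{H_1}\preceq\epsilon,\qquad\int_{|t|>R}|A|^2w_{H_1}\preceq\epsilon^2e^{-R^2}=\epsilon^2m^{-1/16}.
\end{equation}
This proves (a), since $FG'-\tF\tG'=\Delta_F\tG'+F\Delta_G'$ and $|u_{\Delta_F}|_2=\|\Delta_F\|_{\delta_0}$.

(b) On $[-2\rho,2\rho]$ the functions $F$ and $H$ are at least $e^{-2S\rho}$. Thus $\tF/F$ and $\tH/H$ tend to one uniformly there, and \eqref{lip} applies.

(c) For a control, $W=e^{tX-t^2/2}$ satisfies
\[
\E W=F(t),\qquad\E|W|^2\,w_F(t)=1,\qquad\E|W|^4\,w_F(t)^2=e^{4x^2}F(4x)/F(2x)^2 .
\]
The last quantity is $\preceq m^{1/4}$ on $D_{R+1}$. Hence $\E|\hat F-F|^4w_F^2\le Cm^{-2}$ there, and $\E Q(F)\le CR^2m^{-2}$. On $\Omega$ we have $w_{\tF}\le2w_F$ on $D_{R+1}$, so the choice of $\tF$ gives
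\[
\int_{D_{R+1}}|\Delta_F|^4w_{\tF}^2\le C\big(Q(F)+m^{-2}\big).
\]
Moreover $|\tG(t)|^2\le\tG(2x)$, that is, $|\tG|^2w_{\tH}\le w_{\tF}$. Use Lemma~\ref{l4}(c) with $V=\Delta_G$ and \eqref{prod} inside $D_R$, and \eqref{tail} outside. On $\Omega$ this yields
\[
\|F'\Delta_G\|^2\le CR^2\big(Q(F)+m^{-2}\big)^{1/2}+m^{o(1)}\big(n^{-0.98}+m^{-0.98-1/16}\big).
\]
The expectation of the right side is $O(R^3/m)$.
\end{proof}

The weight and the recurrence estimate in part (a) of the next lemma are taken from Chen and Wu (2026, proof of Lemma~9). Part (c) improves \eqref{cs} by a factor of two and explains the two constants in Theorem~\ref{t1}.

\begin{lem}\label{l6}
Let $F\in\cP_B$, and let $q_r$ be the orthonormal polynomials, with positive leading coefficients, for the weight $\omega=\varphi/u_F$. Uniformly in $F$:
\begin{itemize}
\item[(a)] $\|q_r'-\sqrt r\,q_{r-1}\|_{L^2(\omega)}\le2B$;
\item[(b)] for fixed $y_0$, both $\int_{y>y_0}q_r^2\omega$ and $\int_{y<y_0}q_r^2\omega$ tend to $\frac12$ as $r\to\infty$;
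\item[(c)] for fixed $v>0$, $\int((\varphi q_r)*G)^2/h_{FG}\le\frac12+o(1)$ uniformly over $G\in\cP_M$ with $\var(G)\ge v$.
\end{itemize}
\end{lem}
\begin{proof}
(a) We have $-\omega'/\omega=y+e(y)$, where $e=u_F'/u_F$ satisfies $|e|\le B$. Write the recurrence as $yq_r=a_{r+1}q_{r+1}+b_rq_r+a_rq_{r-1}$. Integration by parts shows that $q_r'$ is the projection of $(y+e)q_r$ onto the polynomials of degree at most $r$. Hence $|b_r|\le B$ and $\|q_r'-a_rq_{r-1}\|_{L^2(\omega)}\le B$. Comparison of leading coefficients gives $\int q_r'q_{r-1}\omega=r/a_r$. Thus $|r/a_r-a_r|\le B$, and so $|a_r-\sqrt r|\le B$.

(b) By the recurrence, the $j$-th moment of $y/\sqrt r$ under $q_r^2\omega$ converges uniformly to the number of closed walks with $j$ steps $\pm1$. These are the moments of the arcsine law on $[-2,2]$, which is symmetric, has no atoms and is determined by its moments.

(c) Let $\bar a$ be the mean of $G$. Let $G_+$ and $G_-$ be its restrictions to $a>\bar a$ and $a\le\bar a$, with masses $p$ and $1-p$. The positive and negative parts of $a-\bar a$ both have mean at least $v/(4M)$. So $G$ has mass at least $c$ on each of the sets $a\ge\bar a+c$ and $a\le\bar a-c$. By \eqref{lip}, $h_F(y-a)/h_{FG}(y)\le Ce^{ay}/G(y)$. Given $\epsilon>0$, we can thus choose $y_0$, independently of $F$ and $G$, such that $h_{FG_-}\le\epsilon^2h_{FG}$ for $y>y_0$ and $h_{FG_+}\le\epsilon^2h_{FG}$ for $y<-y_0$.

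Let $U$ have density $q_r^2\omega=(\varphi q_r)^2/h_F$. Apply the first inequality in \eqref{cs} to $G_+$ and $G_-$ on the two tails, and to $G$ on $[-y_0,y_0]$. The integral in (c) is at most
\[
\Big(\sqrt{p\Pr(U>y_0-M)}+\epsilon\Big)^2+\Big(\sqrt{(1-p)\Pr(U<M-y_0)}+\epsilon\Big)^2+\Pr(|U|\le y_0+M).
\]
By (b) this is $\frac12+O(\epsilon)+o(1)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{t1} and \ref{t2}}\label{A2}

Let $\tilde\eta=h_{\tF\tG'}/h_{\tH}$. If $|f|\le2M$, then
\begin{equation}\label{change}
\|f\|_{L^2(h_H)}\le\|f\|_{L^2(h_{\tH})}+2M\|\Delta_H\|,
\end{equation}
because $\int(\sqrt{h_H}-\sqrt{h_{\tH}})^2\le\|\Delta_H\|^2$. Our final estimators are bounded, so $\Omega^c$ contributes a negligible amount to their risks. We work on $\Omega$.

\begin{proof}[Proof of Theorem~\ref{t1}]
Apply Lemma~\ref{l5} to $\lfloor m(\log m)^{-1/4}\rfloor$ controls and $\lceil m^{3/2}\rceil$ treated individuals. Then
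\begin{equation}\label{rem}
\E\,1_\Omega\big(\|\Delta_H\|^2+\|\Delta_H'\|^2+\|F'\Delta_G\|^2\big)\le C(\log m)^{7/4}/m=o(\ell_m^2/m).
\end{equation}
Let $q_r$ be the polynomials of Lemma~\ref{l6} for $\omega=\varphi/u_{\tF}$, and let $k=\lceil\ell_m(1+(\log\log m)^{-1/2})\rceil$. Then $k\sim\ell_m$, and $C^k/k!=o(1/m)$ for every fixed $C$.

The function $g=u_{\Delta_F}$ has coefficients
\[
c_r=\int gq_r\omega=\int\frac{q_r}{u_{\tF}}\,h_F-\int q_r\varphi .
\]
Let $\hat c_r$ be the corresponding unbiased estimators from the remaining $(1-o(1))m$ controls. Put $g_k=\sum_{r\le k}c_rq_r$ and $\hat g=\sum_{r\le k}\hat c_rq_r$. The estimator $\hat\eta$ is the truncation to $[-M,M]$ of
\[
\eta^\circ=\tilde\eta-T\hat g',\qquad\text{where}\quad Tf=\frac{(\varphi f)*\tG}{h_{\tH}} .
\]
By \eqref{cs}, $T$ is a contraction from $L^2(\omega)$ to $L^2(h_{\tH})$. The identity $FG'-\tF\tG'=\Delta_H'-F'\Delta_G-\Delta_F'\tG$ and \eqref{herm} give
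\[
\eta-\eta^\circ=\frac{-\eta\,h_{\Delta_H}+h_{\Delta_H'}-h_{F'\Delta_G}}{h_{\tH}}-T(g-g_k)'+T(\hat g-g_k)' .
\]
In view of \eqref{change} and \eqref{rem}, it remains to bound the last two terms in $L^2(h_{\tH})$, conditionally on the data used for $(\tF,\tG)$.

\emph{Bias.} Let $g_>$ be the part of the Hermite series \eqref{herm} of $g$ with $r>k$. By \eqref{hyp}, $|g_>|_4+|g_>'|_4\le C^k/\sqrt{k!}$, and by \eqref{lip}, $\|f\|_{L^2(\omega)}\le C|f|_4$. Now $g-g_k$ equals $g_>$ minus its projection onto $q_0,\dots,q_k$. By Lemma~\ref{l6}(a), differentiation has norm at most $Ck$ on the span of these polynomials. Hence $\|(g-g_k)'\|^2_{L^2(\omega)}\le C^k/k!=o(1/m)$.

\emph{Variance.} Let $p$ have degree at most $k$ and $\int p^2\omega=1$. By Cauchy--Schwarz, $|p|_2^2\le(\int p^2u_{\tF}\varphi)^{1/2}\le C|p|_4$. With \eqref{hyp} this gives $|p|_8\le C^k$. Therefore
\[
\int\Big(\frac p{u_{\tF}}\Big)^2h_F=1+\int p^2g\,u_{\tF}^{-2}\varphi\le1+C^k|g|_2=1+o(1)
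\]
by Lemma~\ref{l5}(a). The covariance matrix of $(\hat c_r)_{r\le k}$ is thus at most $(1+o(1))/m$ times the identity. Using Lemma~\ref{l6}(a),
\[
\E\|T(\hat g-g_k)'\|^2_{L^2(h_{\tH})}\le\frac{1+o(1)}m\sum_{r=1}^k\Big(\sqrt r\,\|Tq_{r-1}\|_{L^2(h_{\tH})}+2B\Big)^2 .
\]
The sum is at most $(\frac12+o(1))k^2$, since $T$ is a contraction. If $\var(G)\ge v$, then $\var(\tG)\ge v/2$ for large $m$, and Lemma~\ref{l6}(c) bounds the sum by $(\frac14+o(1))k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Apply Lemma~\ref{l5} to the first halves of both samples. Since $(\eta-\tilde\eta)h_{\tH}=h_{FG'-\tF\tG'}-\eta h_{\Delta_H}$, Lemma~\ref{l5}(a) and \eqref{change} give $\int(\eta-\tilde\eta)^2h_H\preceq m^{-0.98}$. This proves the first assertion.

The mean of $G$ is estimated at rate $m^{-1/2}$ by the difference of the sample means, truncated to $[-M,M]$. It therefore suffices to estimate $\int\eta^2h_H$. Write $FG'=F\tG'+\tF\Delta_G'+\Delta_F\Delta_G'$ and use $|\int\tilde\eta h_A|\le M\|A\|$ for the last summand. Then
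\begin{align}
\int\eta^2h_H&=2\int\tilde\eta\,h_{FG'}-\int\tilde\eta^2h_H+\int(\eta-\tilde\eta)^2h_H\nonumber\\
&=2\int\psi_2h_F+2\Lambda(\Delta_G)-\int\tilde\eta^2h_H+O(m^{-0.9}),\label{lin}
\end{align}
where $\psi_2(y)=\int a\,\tilde\eta(y+a)\,\tG(da)$ is bounded and $\Lambda(V)=\int\tilde\eta\,h_{\tF V'}$.

We claim that, for all signed measures $V$ on $[-M,M]$,
\begin{equation}\label{bdd}
|\Lambda(V)|\le C\|\tF V\| .
\end{equation}
Each derivative of $\tilde\eta$ is a polynomial in conditional moments of bounded variables, and is thus uniformly bounded. We have $\tF V'=(\tF V)'-\tF'V$. By \eqref{herm} the first term contributes $\int(y\tilde\eta-\tilde\eta')h_{\tF V}$, which is at most $C\|\tF V\|$ in absolute value. For the second, put $f(t)=\int\tilde\eta(y)\varphi(y-t)\,dy$. Four integrations by parts give $|f(t)|\le Ce^{s^2/2}(1+|s|)^{-4}$, so that
\[
|f(\bar t)|e^{-|t|^2}\le Cw_{\tH}(t)^{1/2}(1+|t|)^{-4}.
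\]
The reproducing formula $f(a)=\pi^{-1}\int_{\mathbb C}e^{at}f(\bar t)e^{-|t|^2}$, which follows by expanding in powers of $t$, now yields
\[
\Big|\int\tilde\eta\,h_{\tF'V}\Big|\le C\int_{\mathbb C}|\tF'V|\,w_{\tH}^{1/2}(1+|t|)^{-4}
\le C\sum_{R=1,2,4,\dots}R^{-3}\Big(\int_{D_R}|\tF'V|^2w_{\tH}\Big)^{1/2}.
\]
By Lemma~\ref{l4}(a) and (c), each summand is at most $CR^{-2}\|\tF V\|$. This proves \eqref{bdd}.

By the Riesz representation theorem there is a function $\psi$, depending only on $(\tF,\tG)$, such that $\int\psi^2h_{\tH}\le C$ and $\Lambda(V)=\int\psi\,h_{\tF V}$. Put $\psi_1=\psi1_{[-\rho,\rho]}$ and $\psi_0(y)=\int\psi_1(y+a)\,\tG(da)$. By Cauchy--Schwarz and \eqref{lip}, replacing $\psi$ by $\psi_1$ changes $\Lambda(\Delta_G)$ by $\preceq e^{-\rho^2/4}\le C/m$. Since $\tF\Delta_G=H-F\tG-\Delta_F\Delta_G$, Lemma~\ref{l5}(a) turns \eqref{lin} into
\[
\int\eta^2h_H=\int(2\psi_1-\tilde\eta^2)\,h_H+2\int(\psi_2-\psi_0)\,h_F+O(m^{-0.9}).
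\]
By Lemma~\ref{l5}(b) and Jensen's inequality, $\int\psi_1^2h_H$ and $\int\psi_0^2h_F$ are both at most $C\int\psi^2h_{\tH}\le C$. Averages over the second halves of the samples therefore estimate the two integrals with mean absolute error $O(m^{-1/2})$. Truncation of the result to $[0,M^2]$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{l3}}\label{A3}

We move a small factor from $G$ to $F$. This changes the best predictor but leaves the treated population almost unchanged. In this section $a\preceq b$ means $a\le N^{o(1)}b$.

\emph{The prior.} Put
\[
k=\lfloor(\tfrac12-4\kappa)\ell_N\rfloor,\quad d=\lceil10\ell_N\rceil,\quad\tau=N^{-1/4+\kappa},\quad\beta=N^{-\kappa/2},\quad G_*=\tfrac12(\delta_{-b}+\delta_b).
\]
Let $F_0=(1-\beta)\delta_0+\beta U_B$ and $G_0=(1-\beta)G_*+\beta U_M$, where $U_a$ is uniform on $[-a,a]$. For $\theta\in[-\tau,\tau]^k$ define the entire functions
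\[
e_r(t)=\frac{t^r}{\sqrt{r!}},\qquad p=\sum_{r=1}^k\theta_re_r,\qquad F^\circ=F_0(1+p),\qquad G^\circ=G_0(1-p+p^2).
\]
We have $\tau\sqrt{k!}\preceq N^{-\kappa}$. By Leibniz's rule the $r$-th derivatives of $F^\circ-F_0$ and $G^\circ-G_0$ at zero are at most $C^rN^{-\kappa+o(1)}$ in absolute value, and they vanish for $r=0$.

Define $F_\theta$ by adding to $F_0$ the polynomial density of degree at most $d$ on $[-B,B]$ for which the Taylor coefficients of $F_\theta$ and $F^\circ$ agree up to order $d$. Define $G_\theta$ from $G_0$ and $G^\circ$ in the same way on $[-M,M]$. Expansion in Legendre polynomials bounds such a density by $C^d$ times its largest absolute moment of order at most $d$. The added densities are therefore $\preceq N^{-\kappa}$ in absolute value, hence $o(\beta)$, and they have integral zero. So $F_\theta\in\cP_B$ and $G_\theta\in\cP_M$ for large $N$.

Under $\Pi_N$ let $F=F_\theta$ and $G_j=G_\theta$ for all $j<J$, where the $\theta_r$ are independent with density proportional to $(1-\theta_r^2/\tau^2)^4$.

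\emph{Expansions.} For an entire function $A$ and $z\ge1$ let $[A]_z=\sum_rz^r|A^{(r)}(0)|/\sqrt{r!}$. Then $[A_1A_2]_z\le[A_1]_{2z}[A_2]_{2z}$ and $[A']_z\le[A]_{2z}$. Write $A=\cO(\epsilon)$ if $[A]_z\preceq\epsilon$ for every fixed $z$, uniformly in $\theta$. For a function $f$ of $y$, write $f=\cO(\epsilon)$ if $|f|_q\preceq\epsilon$ for every fixed $q$. Both notions are compatible with products. By \eqref{hyp}, $A=\cO(\epsilon)$ implies $u_A=\cO(\epsilon)$, where $u_A$ is defined by the series in \eqref{herm}. Also $1/u_H=\cO(1)$ for $H\in\cP_S$.

We have $e_r=\cO(1)$ for $r\le k$, and $p=\cO(\tau)$. Consider $F_\theta-F^\circ$, $G_\theta-G^\circ$ and their first partial derivatives in $\theta$. Their $j$-th derivatives at $t=0$ vanish for $j\le d$ and are bounded by $C^jN^{1/2}$ for $j>d$. As $\sqrt{d!}=N^{5+o(1)}$, all these functions are $\cO(N^{-4})$. Furthermore
\[
F^\circ G^\circ=F_0G_0(1+p^3),\qquad(F^\circ)'G^\circ=F_0'G_0(1+p^3)+F_0G_0\,p'(1-p+p^2).
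\]
With $H_\theta=F_\theta G_\theta$ and $\partial_r=\partial/\partial\theta_r$ it follows that
\begin{align*}
F_\theta&=1+\cO(\beta),&\partial_rF_\theta&=e_r+\cO(\beta),\\
H_\theta&=G_*+\cO(\beta),&\partial_rH_\theta&=\cO(\tau^2),\\
F_\theta G_\theta'&=G_*'+\cO(\beta),&\partial_r(F_\theta G_\theta')&=-\sqrt r\,e_{r-1}G_*+\cO(\beta).
\end{align*}
In particular $\Gamma(F_\theta,G_\theta)\to\Gamma(\delta_0,G_*)$ uniformly. The scores of a control are $\he_r+\cO(\beta)$, so its Fisher information matrix has operator norm $1+o(1)$. The scores of a treated individual are $\cO(\tau^2)$. The best predictor $\eta_\theta$ satisfies $\partial_r\eta_\theta=g_r+\cO(\beta)$, where
\[
g_r(y)=-\sqrt r\ \frac{(\he_{r-1}\varphi)(y-b)+(\he_{r-1}\varphi)(y+b)}{\varphi(y-b)+\varphi(y+b)}=\cO(1).
\]

Let $W=\sum_{r\le k}\int g_r^2h_{G_*}$. For $b=0$ the $r$-th term equals $r$. For $b=M$ it equals
\[
\frac r2\int\Big(\chi(y-M)\sqrt{p_+(y)}+\chi(y+M)\sqrt{p_-(y)}\Big)^2dy,\qquad\chi=\he_{r-1}\sqrt\varphi,\quad p_\pm(y)=\frac1{1+e^{\mp2My}} .
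\]
Here $p_\pm(y)\to1$ as $y\to\pm\infty$, and $p_++p_-=1$. By Lemma~\ref{l6}(b) with $F=\delta_0$ and the triangle inequality, each half-line contributes at least $\frac12-o(1)$ to the integral as $r\to\infty$. In both cases
\begin{equation}\label{W}
W\ge(4\gamma_b-o(1))k^2=\big((1-8\kappa)^2\gamma_b-o(1)\big)\ell_N^2 .
\end{equation}

\emph{The information inequality.} We adapt the proof of the van Trees inequality (Gill and Levit, 1995), taking into account that both the target and the design depend on the data. Expectations now include the prior. We may assume $|\hat\alpha_{ji}|\le M$.

The gradient in $\theta$ of the joint log-density of $\theta$ and the data is $\mathbf s=\mathbf s_0+\sum_{i=1}^N\mathbf s_i$. Here $\mathbf s_0$ is the score of the prior and $\mathbf s_i$ is the score of $X_i$ in group $T_i$. Given $\theta$, the vectors $\mathbf s_1,\dots,\mathbf s_N$ are martingale differences. Let $\mathbf g=(g_1,\dots,g_k)^\top$ and let $\sum^*_i$ denote summation over the treated individuals. Integrate by parts in $\theta$ and use that $T_i$ is chosen before $X_i$ is seen:
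\[
\E\sum\nolimits_i^*\big(\hat\alpha_{T_ii}-\eta_\theta(X_i)\big)\,\mathbf g(X_i)^\top\mathbf s
=\E\sum\nolimits_i^*\mathbf g(X_i)^\top\nabla_\theta\eta_\theta(X_i)=(N-\bar m)(W+o(1)).
\]
By Cauchy--Schwarz,
\begin{equation}\label{vt}
(1-o(1))N^2W^2\le\int L\,d\Pi_N\cdot\E\sum\nolimits_i^*\big(\mathbf g(X_i)^\top\mathbf s\big)^2 .
\end{equation}

Put $\Sigma_\theta=\int\mathbf g\mathbf g^\top h_{H_\theta}$, whose trace is $W+o(1)$. Then $\sum_i^*\mathbf g(X_i)\mathbf g(X_i)^\top=(N-m)\Sigma_\theta+\mathbf D$, where $\mathbf D$ is a sum of martingale differences whose Frobenius norm satisfies $\E\|\mathbf D\|_{\mathrm F}^2\preceq N$. Orthogonality of the scores gives
\[
\E\,\mathbf s^\top\Sigma_\theta\mathbf s\le(1+o(1))W\bar m+N^{o(1)}(\tau^{-2}+N\tau^4).
\]
For real martingale differences $d_i$, Rosenthal's inequality (Hall and Heyde, 1980, ch.~2) states that $\E(\sum d_i)^4\le C\,\E(\sum\E(d_i^2\mid\text{past}))^2+C\sum\E d_i^4$. We apply it to each coordinate. Together with $\E|\mathbf s_0|^4\preceq\tau^{-4}\le N$ it gives
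\[
\E|\mathbf s|^4\preceq\E m^2+N\le N(\bar m+1).
\]
Hence $|\E\,\mathbf s^\top\mathbf D\mathbf s|\preceq N(\bar m+1)^{1/2}\preceq N^{4/3}$. Since $\tau^{-2}=N^{1/2-2\kappa}$ and $N\tau^4=N^{4\kappa}$, the last factor in \eqref{vt} is at most $(1+o(1))NW(\bar m+N^{1/2-\kappa})$. The lemma follows from \eqref{W} and \eqref{vt}.\qed

\end{document}
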